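# The Exact Minimax Constant for Censored Hazard Estimation, Uniformly over Functional Index Sets of Polylogarithmic Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a conditional hazard function from independent right-censored observations, uniformly in time, in the value of a functional single index and in its direction. The hazard is Hölder with exponents at most one, and the projections of the covariate have smooth densities and comparable moments. The directions form an infinite-dimensional set whose entropy is polylogarithmic and not concentrated in small balls. Under these conditions we find the minimax risk in variance-weighted uniform norm, including its constant. A nonlinear estimator, which uses the smoothness parameters, attains this constant almost completely. The usual product-kernel estimator with bandwidths of optimal order does not.

**Keywords:** Censored data; Conditional hazard function; Exact minimax constant; Functional single index; Metric entropy

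**Mathematics Subject Classification:** 62G05, 62G20, 62N02, 62R10

## 1. Introduction

The direction $\theta$ of a functional single index is usually chosen from the data. Error bounds for a conditional hazard estimator should therefore hold simultaneously over a set $\Theta$ of directions. Bouchentouf, Hamel, Rabhi and Soltani [5, Theorem 4.5] gave such a bound for censored data. For a kernel estimator, they state the uniform almost complete rate
$$h_K^{b_1}+h_H^{b_2}+\sqrt{\frac{\log d_n^{\mathcal S}+\log d_n^{\Theta}}{nh_H\phi(h_K)}}.\tag{1}$$
Here $\phi$ is the small ball function, and $d_n^{\mathcal S},d_n^\Theta$ are covering numbers, at radius $\log n/n$, of a set $\mathcal S$ of curves and of $\Theta$.

We replace (1) by an asymptotic equality for the best possible error. Let $\gamma=(2+1/b_1+1/b_2)^{-1}$, and let $D_n$ be the entropy of $\Theta$ at radius $n^{-\gamma/b_1}$. Under the hypotheses of Section 2.2, we prove that
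$$\inf_{\widehat h}\sup_{P\in\mathcal P}\mathbb E\sup_{\theta,u,t}\frac{|\widehat h-h|}{v^\gamma}\sim\kappa\Big(\frac{D_n}{n}\Big)^{\gamma},$$
where $v$ is the local variance factor and $\kappa$ is the explicit constant (3). No entropy of the curves appears.

The constant differs from the one suggested by the classical theory of uniform estimation, in which the worst bias and the largest fluctuation add up. Here the directions along which the hazard is rough in the index form a set of negligible entropy. In the other directions the index bias is negligible. Exploiting this alternative divides the classical value by $2^{1-\gamma/b_2}$.

Our design and entropy hypotheses are more restrictive than those of [5]. They cover Brownian curves with analytic directions, and Gaussian curves with exponentially decreasing eigenvalues and all normalized directions in a Hilbert ball. They exclude finite-dimensional index sets and index sets of polynomial entropy.

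Section 2 describes the model and the estimators. Upper bounds are in Section 3 and lower bounds in Section 4. The technical proofs are collected in Section 5.

## 2. Setting the Problem

### 2.1 *Bibliographic context*

Entropy bounds such as (1) follow the method of Ferraty *et al.* [8]. Related kernel results for censored functional single index models are in [1, 2]. For finite-dimensional covariates, adaptive rates were obtained by Gaïffas and Guilloux [10] for single index intensities, and by Lepski and Serdyukova [15] for regression. Serdyukova [18] studies the pointwise cost of an unknown orientation. These works do not give exact minimax constants.

Exact constants in uniform norm originate with Korostelev [12], and Donoho [7] related them to optimal recovery. See also [13] for densities, Bertin [3] for anisotropic classes, and Gaïffas [9] for a loss weighted by the local information. These are the closest results to ours, but each concerns one function of a fixed covariate. We know of no exact minimax constant for simultaneous estimation along a family of directions.

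We take the optimal recovery kernel from [3, 7, 12] and the weighted loss from [9]. Comparing estimators at several resolutions is Lepski's idea [14]. Lemma 3.2 uses the Halász–Montgomery large values argument [16], and Lemma 4.3 uses the truncated second moment method [11]. The halving of the error in Section 3.2 has an elementary analogue for a normal mean vector with one nonzero coordinate.

### 2.2 *The model and the hypotheses*

Let $X$ be a lifetime, $C$ a censoring time, and $Z$ a square integrable covariate in a separable Hilbert space $\mathcal H$. We observe $n$ independent copies of $(T,\Delta,Z)$, where $T=\min(X,C)$ and $\Delta=1_{X\le C}$. Put
$$U_\vartheta=\langle Z,\vartheta\rangle,\qquad \|\vartheta\|_Z^2=\mathbb EU_\vartheta^2 .$$
Balls $\mathcal B(\theta,\rho)$ refer to $\|\cdot\|_Z$. Let $N(\Theta_0,\rho)$ be the least number of closed $\rho$-balls centred in $\Theta$ that cover $\Theta_0$, and put $\mathcal E(\rho)=\log N(\Theta,\rho)$. Fix compact intervals $I,J$ in the interiors of compact intervals $I'\subset\mathbb R$ and $J'\subset(0,\infty)$.

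**(H1)** The eigenvalues of $\mathbb E(Z\otimes Z)$ satisfy $\sum_j\lambda_j^\varsigma<\infty$ for some $\varsigma\in(0,1)$. For every $m\ge1$ there is $c_m$ such that, for all $\vartheta\in\mathcal H$,
$$\mathbb E|U_\vartheta|^m\le c_m\|\vartheta\|_Z^m,\qquad |\mathbb Ee^{iU_\vartheta}|\le c_m(1+\|\vartheta\|_Z)^{-m}.$$

**(H2)** $\Theta$ is bounded in $\mathcal H$, and $\|\theta\|_Z=1$ on $\Theta$. The densities $p_\theta$ of $U_\theta$ are bounded away from zero on $I'$, uniformly in $\theta\in\Theta$.

**(H3)** The function $L\mapsto\mathcal E(e^{-L})$ is finite and regularly varying at infinity, with index $\alpha\ge1$, and $\mathcal E(e^{-L})/L\to\infty$. Moreover,
$$\lim_{\eta\downarrow0}\limsup_{\rho\downarrow0}\sup_{\theta\in\Theta}\frac{\log N(\Theta\cap\mathcal B(\theta,\rho^{1-\eta}),\rho^{1+\eta})}{\mathcal E(\rho)}=0 .$$

**Example 2.1.** Let $Z=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, with $(e_j)$ an orthonormal basis and $\sum_j\lambda_j^\varsigma<\infty$. The $\xi_j$ are i.i.d. and standardized, with a positive Schwartz density, for instance Gaussian or logistic. Take
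$$\Theta=\Big\{\theta:\|\theta\|_Z=1,\ \sum_jw_j\langle\theta,e_j\rangle^2\le1\Big\},\qquad\inf_j w_j>0 .$$
Suppose that $\sigma_j=(\lambda_j/w_j)^{1/2}$ satisfies $\sigma_1>1$ and $\log(1/\sigma_j)\sim\mu j^\nu$, with $\mu,\nu>0$. Then (H1)–(H3) hold, and
$$\mathcal E(\rho)\sim\tfrac{\nu}{1+\nu}\,\mu^{-1/\nu}\log^{1+1/\nu}(1/\rho).$$

Let $\varphi_\theta(u,\cdot)$ be the subdensity of $T$ on $\{\Delta=1\}$ given $U_\theta=u$, and let $S_\theta(u,t)=P(T\ge t\mid U_\theta=u)$. As in [5, (5)], the target is
$$h_\theta=\varphi_\theta/S_\theta .$$
It is the hazard of $X$ given $U_\theta$ whenever $X$ and $C$ are independent given $U_\theta$, for example when $C$ is independent of $(X,Z)$. Otherwise it is the cause-specific hazard.

Fix $b_1,b_2\in(0,1]$, $A_1,A_2>0$ and $B\ge3e^{2\max J'}$. Let $\mathcal P$ be the class of laws of $(X,C,Z)$, with the given law of $Z$, that satisfy the following condition.

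**(H4)** For every $\theta\in\Theta$, on $I'\times J'$, we have $B^{-1}\le h_\theta\le B$, $S_\theta\ge B^{-1}$, and
$$|h_\theta(u,t)-h_\theta(u',t')|\le A_1|u-u'|^{b_1}+A_2|t-t'|^{b_2},$$
$$|S_\theta(u,t)-S_\theta(u',t')|\le B\big(|u-u'|^{b_1}+|t-t'|^{b_2}\big).$$

For $x=(\theta,u,t)\in\mathcal X=\Theta\times I\times J$, write $h(x)=h_\theta(u,t)$ and
$$a=p_\theta\varphi_\theta,\qquad y=p_\theta S_\theta,\qquad v=h/y .$$
By (H1), $p_\theta$ and $p_\theta'$ are uniformly bounded. Hence $a$ and $y$ are uniformly $(b_1,b_2)$-Hölder, and $v$ lies in a fixed interval $[v_-,v_+]\subset(0,\infty)$. Set
$$D=D_n=\mathcal E(n^{-\gamma/b_1}),\qquad\epsilon=(D/n)^\gamma,\qquad r=\epsilon^{1/b_1},\qquad s=\epsilon^{1/b_2}.$$
By (H3), $D=(\log n)^{O(1)}$, and for every fixed $\beta>0$,
$$nrs\epsilon^2=D,\qquad D/\log n\to\infty,\qquad\mathcal E(r^\beta)\sim\beta^\alpha D.\tag{2}$$
The loss and the constant are
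$$\mathcal L_n(\widehat h)=\sup_{x\in\mathcal X}\frac{|\widehat h(x)-h(x)|}{\epsilon\,v(x)^\gamma},\qquad
\kappa=\frac12\left(\frac{\Gamma(1+1/\gamma)\,A_1^{1/b_1}(2A_2)^{1/b_2}}{4\,\Gamma(1+1/b_1)\Gamma(1+1/b_2)}\right)^{\gamma}.\tag{3}$$
For $b_1=b_2=1$ this gives $\kappa=(3A_1A_2/4)^{1/4}$.

Throughout, $c$ is a generic positive constant. The symbols $O$, $o$ and the phrase "$n$ large" are uniform in $x$ and in $P\in\mathcal P$. Probabilities and expectations of suprema are outer ones if necessary.

### 2.3 *Construction of the estimators*

A kernel $k(w,\tau)$ is *admissible* if it is a compactly supported, Hölder continuous probability density on $\mathbb R^2$ that is even in $w$. Its marginal in $\tau$ is denoted by $k^\circ$. Put $k_x(u',t')=(rs)^{-1}k\big(\frac{u'-u}r,\frac{t'-t}s\big)$ and
$$\widehat a_k(x)=\frac1n\sum_{i=1}^n\Delta_ik_x(\langle Z_i,\theta\rangle,T_i),\qquad
\widehat y_k(x)=\frac1n\sum_{i=1}^n\int_0^{T_i}k_x(\langle Z_i,\theta\rangle,t')\,dt'.$$
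Let $\widehat h_k=\widehat a_k/\widehat y_k$, where a ratio with zero denominator is set to zero. This is an occurrence/exposure estimator [17]. For $k(w,\tau)\propto K(w/c_1)H'(-\tau/c_2)$ and $n$ large, it is exactly the estimator of [5, (6)] with $h_K=c_1r$ and $h_H=c_2s$.

Define
$$d(w,\tau)=A_1|w|^{b_1}+2A_2|\tau|^{b_2},\quad\omega(v)=2\kappa v^\gamma,\quad G_v=(\omega(v)-d)_+,\quad K_v=G_v\Big/\int G_v .$$
The set $\{d\le\ell\}$ has area
$$\frac{4\,\Gamma(1+1/b_1)\Gamma(1+1/b_2)}{\Gamma(1+1/b_1+1/b_2)}\Big(\frac{\ell}{A_1}\Big)^{1/b_1}\Big(\frac{\ell}{2A_2}\Big)^{1/b_2}.$$
Integrating this against $2(\omega(v)-\ell)\,d\ell$ on $[0,\omega(v)]$ gives the first identity below, and the second follows:
$$\|G_v\|_2^2=2v,\qquad\int K_vd+\sqrt{2v}\,\|K_v\|_2=\int K_v(d+G_v)=\omega(v).\tag{4}$$

Let $M\ge1$ be an integer and $K_0(w)=(1-|w|)_+$. We use a narrow kernel, a kernel that is wide in the index, and a flattened version of $K_v$:
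$$k_1=M^2K_0(Mw)K_0(M\tau),\quad k_2=M^{-1}K_0(w/M^2)K_0(M\tau),\quad\bar K_v=M^{-2}K_0(w/M^2)K_v^\circ(\tau).$$
At each $x$, the estimator $h^\star$ is computed as follows.

1. Put $\widehat v=(\lceil M\widehat h_{k_2}/\widehat y_{k_2}\rceil+1)/M$, $K=K_{\widehat v}$ and $\bar K=\bar K_{\widehat v}$.
2. Check whether
$$|\widehat h_K-\widehat h_{\bar K}|\le\epsilon\big\{\sqrt{2\widehat v}\,(\|K\|_2+\|\bar K\|_2)+1/M\big\}.\tag{5}$$
3. If (5) holds, project $\widehat h_{k_1}$ onto the interval with centre $\widehat h_{k_2}$ and length $\epsilon\,\omega(\widehat v)$. Otherwise keep $\widehat h_{k_1}$.
4. Project the result onto $[0,B]$.

## 3. Uniform Almost Complete Convergence

### 3.1 *Kernel estimators*

For an admissible $k$, put $\beta_1=A_1\int k|w|^{b_1}$, $\beta_2=A_2\int k|\tau|^{b_2}$, and
$$\Phi_k(v)=\beta_2+\max\{\beta_1,\sqrt{2v}\,\|k\|_2\}.$$

**Theorem 3.1.** *Assume (H1)–(H3). For every admissible $k$ and every $\delta>0$,*
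$$\sum_n\sup_{P\in\mathcal P}P\Big(\exists x\in\mathcal X:\ |\widehat h_k(x)-h(x)|>\epsilon\{\Phi_k(v(x))+\delta\}\Big)<\infty .$$

The proof separates two kinds of directions. Let $\Theta^*=\Theta_n^*(P)$ be the set of $\theta\in\Theta$ such that
$$|h_\theta(u+rw,t+s\tau)+h_\theta(u-rw,t+s\tau)-2h_\theta(u,t+s\tau)|>\epsilon/\log n$$
for some $u\in I$, $t\in J$ and $|w|,|\tau|\le\log n$. Let
$$\bar h_k(x)=\iint k(w,\tau)\,h_\theta(u+rw,t+s\tau)\,dw\,d\tau .$$
Since $k$ is even in $w$, for $n$ large and $\theta\notin\Theta^*$,
$$\Big|\bar h_k(x)-\int k^\circ(\tau)h_\theta(u,t+s\tau)\,d\tau\Big|\le\frac{\epsilon}{2\log n}.\tag{6}$$

**Lemma 3.2.** *Under (H1)–(H3),*
$$\lim_{\eta\downarrow0}\limsup_n\sup_{P\in\mathcal P}D^{-1}\log\max\{1,N(\Theta^*,r^{1+\eta})\}=0 .$$

**Lemma 3.3.** *Assume (H1)–(H3), and fix an admissible $k$ and $\delta,q>0$. For $n$ large, with probability at least $1-n^{-q}$, we have on all of $\mathcal X$*
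$$\widehat y_k=y+O(\epsilon),\qquad|\widehat h_k-\bar h_k|\le\epsilon\big\{\sqrt{2v}\,\|k\|_2\,1_{\theta\notin\Theta^*}+\delta\big\}.$$

**Proof of Theorem 3.1.** For $\theta\in\Theta^*$, (H4) gives $|\bar h_k-h|\le\epsilon(\beta_1+\beta_2)$. For $\theta\notin\Theta^*$, (6) gives $|\bar h_k-h|\le\epsilon(\beta_2+o(1))$. Add the bound of Lemma 3.3, with $\delta/2$ and $q=2$. ∎

**Remark 3.4.** In our setting $\phi(h)\asymp h$, so the best choice of bandwidths in (1) gives $\{(\log d_n^{\mathcal S}+\log d_n^\Theta)/n\}^\gamma$. Theorem 3.1 gives $(D/n)^\gamma$, which is never of larger order. It holds for every bounded $\mathcal S$ with $\langle\mathcal S,\Theta\rangle\subset I$. If $\mathcal S$ is a Sobolev ball of order $m>1$ in $L^2[0,1]$, then $\log d_n^{\mathcal S}\asymp(n/\log n)^{1/m}$, and the gain is a power of $n$.

### 3.2 *The nonlinear estimator*

**Theorem 3.5.** *Assume (H1)–(H3). There are sequences $M=M_n\to\infty$ and $\delta_n\to0$ such that*
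$$\sum_n\sup_{P\in\mathcal P}P\big(\mathcal L_n(h^\star)>\kappa+\delta_n\big)<\infty,$$
*and $\limsup_n\sup_{P\in\mathcal P}\mathbb E\,\mathcal L_n(h^\star)^q\le\kappa^q$ for every $q\ge1$.*

**Proof.** First fix $M$, and put $b=\min(b_1,b_2,1/2)$. In this proof $c$ does not depend on $M$.

Apply Lemma 3.3, with $\delta=1/(3M)$, to the finitely many kernels $k_1$, $k_2$, $K_{v'}$, $\bar K_{v'}$ with $v'\in M^{-1}\mathbb N\cap[v_-,v_++3]$. For $n$ large, all its conclusions hold on an event of probability at least $1-n^{-M}$. We work on this event.

Since $\widehat h_{k_2}/\widehat y_{k_2}\to v$ uniformly, we have $v\le\widehat v\le v+3/M$. Thus $\omega(\widehat v)\le\omega(v)+c/M$ and $\|\bar K\|_2\le c/M$. Define
$$\Psi(\tau)=\int M^{-2}K_0(w/M^2)\,h_\theta(u+rw,t+s\tau)\,dw .$$
By (H4), $|\Psi(\tau)-\Psi(0)|\le\epsilon A_2|\tau|^{b_2}$. As $\|k_2\|_2\le cM^{-1/2}$, we obtain for every $\theta$
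$$|\widehat h_{k_2}-\Psi(0)|\le c\epsilon M^{-b}.\tag{7}$$

*Case $\theta\notin\Theta^*$.* The kernels $K$ and $\bar K$ have the same time marginal, so (6) gives $|\bar h_K-\bar h_{\bar K}|\le\epsilon/\log n$. By Lemma 3.3, (5) then holds. Moreover $|\Psi(0)-h(x)|\le\epsilon/\log n$. Hence step 3 and (7) give
$$|h^\star-h|\le\epsilon\{\omega(\widehat v)/2+cM^{-b}\}.\tag{8}$$

*Case $\theta\in\Theta^*$.* Lemma 3.3 and (H4) give $|\widehat h_{k_1}-h|\le c\epsilon M^{-b}$. This proves (8) if (5) fails.

Suppose that (5) holds. The function $f(w,\tau)=h_\theta(u+rw,t+s\tau)-\Psi(\tau)$ satisfies
$$|f(w,\tau)-f(0,0)|\le\epsilon\,d(w,\tau),\qquad\int Kf=\bar h_K-\bar h_{\bar K}.$$
Therefore, by Lemma 3.3, (5) and (4),
$$|h(x)-\Psi(0)|=|f(0,0)|\le\epsilon\Big\{\int Kd+\sqrt{2\widehat v}\,\|K\|_2+\frac cM\Big\}=\epsilon\Big\{\omega(\widehat v)+\frac cM\Big\}.$$
With (7), this yields $|\widehat h_{k_1}-\widehat h_{k_2}|\le\epsilon\{\omega(\widehat v)+cM^{-b}\}$. Step 3 thus moves $\widehat h_{k_1}$ by at most $\epsilon\{\omega(\widehat v)/2+cM^{-b}\}$, and (8) holds again. Step 4 never increases the error.

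We have shown that $\sup_PP(\mathcal L_n(h^\star)>\kappa+cM^{-b})\le n^{-M}$ for $n\ge n_M$, where $(n_M)$ may be taken strictly increasing. Choose $M_n=\max\{M:n_M\le n\}$ and $\delta_n=cM_n^{-b}$. The moment bound follows because $\mathcal L_n(h^\star)\le c/\epsilon$ always. ∎

## 4. Lower Bounds

### 4.1 *The minimax constant*

**Theorem 4.1.** *Under (H1)–(H3), for every $q\ge1$ and $\delta>0$,*
$$\lim_n\inf_{\widehat h}\sup_{P\in\mathcal P}\mathbb E\,\mathcal L_n(\widehat h)^q=\kappa^q,\qquad
\liminf_n\inf_{\widehat h}\sup_{P\in\mathcal P}P\big(\mathcal L_n(\widehat h)\ge\kappa-\delta\big)\ge\frac12 .$$
*The infima are over all estimators, which may use the law of $Z$. Both statements remain true for the subclass in which $X$ depends on $Z$ through a single index in $\Theta$ and $C$ is independent of $(X,Z)$.*

Fix $(u_0,t_0)\in I\times J$ and put $v_\theta=e^{2t_0}/p_\theta(u_0)$. Let $F$ be bounded and continuous on $\mathbb R^2$, and zero for large $|\tau|$. Denote by $P_{\vartheta,F}$ the law under which $C$ is standard exponential and independent of $(X,Z)$, and $X$ has conditional hazard
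$$1+\epsilon F\big((U_\vartheta-u_0)/r,\ (t-t_0)/s\big).$$
The next two lemmas assume (H1)–(H3) and $\delta\in(0,1)$.

**Lemma 4.2.** *Suppose that*
$$|F(w,\tau)-F(w',\tau')|\le(1-\delta)\big(A_1|w-w'|^{b_1}+A_2|\tau-\tau'|^{b_2}\big).$$
*Then $P_{\vartheta,F}\in\mathcal P$ for $n$ large, and $v(\theta,u_0,t_0)=v_\theta+o(1)$. This is uniform in $\theta,\vartheta\in\Theta$, and in $F$ with a common bound and a common compact support in $\tau$.*

**Lemma 4.3.** *Let $F_0=F_0(\tau)$ be continuous with compact support. Let $g_\vartheta\ge0$, $\vartheta\in\Theta$, be continuous, uniformly bounded and supported in a common compact set, with $\|g_\vartheta\|_2^2\le2(1-\delta)v_\vartheta$. Then there are $\vartheta_1,\dots,\vartheta_{N_n}\in\Theta$ with the following property. If $P_0$ and $P_j$ are the laws of the observed sample for $F_0$ and for $(\vartheta_j,F_0+g_{\vartheta_j})$, then*
$$\Big\|N_n^{-1}\sum_jP_j-P_0\Big\|_{TV}\to0 .$$

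We write $x_j=(\vartheta_j,u_0,t_0)$ and $v_j=v_{\vartheta_j}$.

**Proof of Theorem 4.1.** The upper bound is Theorem 3.5. For the lower bounds, fix $\delta\in(0,1)$ and $\ell\ge\sup_\vartheta\omega(v_\vartheta)$, and put
$$F_0=(1-\delta)\min(A_2|\tau|^{b_2}-\ell,0),\qquad g_\vartheta=(1-\delta)G_{v_\vartheta}.\tag{9}$$
Then
$$F_0+g_\vartheta=\max\big\{F_0,\ (1-\delta)(\omega(v_\vartheta)-\ell-A_1|w|^{b_1}-A_2|\tau|^{b_2})\big\}.$$
So Lemma 4.2 applies to $F_0$ and to $F_0+g_\vartheta$. Lemma 4.3 applies by (4).

For any estimator, consider the statistic
$$\xi=\max_j\frac{|\widehat h(x_j)-1-\epsilon F_0(0)|}{\epsilon\,v_j^\gamma}.$$
Under $P_0$, we have $\mathcal L_n\ge(1-o(1))\xi$. Under $P_j$, we have $h(x_j)=1+\epsilon F_0(0)+2(1-\delta)\kappa\epsilon v_j^\gamma$, so that
$$\mathcal L_n\ge(1-o(1))\,(2(1-\delta)\kappa-\xi)_+ .$$
The last positive part is a bounded statistic. Lemma 4.3 and convexity therefore give
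$$\sup_P\mathbb E\mathcal L_n^q\ge\tfrac{1-o(1)}2\,\mathbb E_0\big[\xi^q+(2(1-\delta)\kappa-\xi)_+^q\big]-o(1)\ge(1-\delta)^q\kappa^q-o(1).$$
For the probability bound, use the event $\{\xi\ge(1-\delta)\kappa\}$ under $P_0$ and its complement under the mixture. Finally, let $\delta\downarrow0$. ∎

### 4.2 *Kernel estimators and adaptation*

**Theorem 4.4.** *Assume (H1)–(H3), and let $k$ be admissible. For every $\delta>0$,*
$$\sup_{P\in\mathcal P}P\Big(\exists x\in\mathcal X:\ |\widehat h_k(x)-h(x)|\ge\epsilon\{\Phi_k(v(x))-\delta\}\Big)\to1 .$$
*Moreover,*
$$\liminf_n\sup_{P\in\mathcal P}\mathbb E\,\mathcal L_n(\widehat h_k)\ge R\kappa,\qquad R=\Big[\Big(\frac{2}{1+2b_1}\Big)^{1/b_1}\Big(\frac{4b_1}{1+2b_1}\Big)^2\Big]^\gamma .$$
*We have $R\ge1$, with equality only for $b_1=1/2$. For a product kernel, the lower bound $R\kappa$ holds with strict inequality.*

**Proof.** Under any $P_{\vartheta,F}$, at $x=(\vartheta,u_0,t_0)$, we have $h=1+O(\epsilon)$ and $y=y(x)+o(1)$ on the kernel window. The variances of $\widehat a_k(x)$ and $\widehat y_k(x)$ are $O(1/(nrs))=O(\epsilon^2/D)$. Chebyshev's inequality gives
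$$\widehat h_k(x)=1+\epsilon\int kF+o_P(\epsilon),\tag{10}$$
uniformly over the families of $(\vartheta,F)$ used below. Choose $\ell\ge A_1|w|^{b_1}+A_2|\tau|^{b_2}$ on the support of $k$.

Suppose first that $\beta_1\ge\sqrt{2v_\vartheta}\|k\|_2$ for some $\vartheta\in\Theta$. Take
$$F=(1-\delta)\min(A_1|w|^{b_1}+A_2|\tau|^{b_2}-\ell,0).$$
Then $P_{\vartheta,F}\in\mathcal P$, and by (10) the error at $x$ is $\epsilon\{(1-\delta)\Phi_k(v_\vartheta)+o_P(1)\}$.

Otherwise, take $F_0$ as in (9) and $g_\vartheta=(1-\delta)\sqrt{2v_\vartheta}\,k/\|k\|_2$. By (10), the event
$$\big\{\exists j:\ \widehat h_k(x_j)-1-\epsilon F_0(0)\ge(1-2\delta)\epsilon\,\Phi_k(v_j)\big\}$$
has probability tending to one under every $P_j$, uniformly in $j$. By Lemma 4.3, the same is true under $P_0$, which comes from a law in $\mathcal P$. Since $\delta$ is arbitrary, the first assertion follows.

It remains to bound $\Phi_k$. For $\pi\in(0,1)$, let $d_\pi=\pi A_1|w|^{b_1}+A_2|\tau|^{b_2}$. Let $G=(\omega_\pi-d_\pi)_+$, with $\omega_\pi$ chosen so that $\|G\|_2=(1-\pi)\sqrt{2v}$. The computation leading to (4) gives
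$$\omega_\pi=\kappa v^\gamma\{(2\pi)^{1/b_1}(2-2\pi)^2\}^\gamma .$$
By the Cauchy–Schwarz inequality,
$$\Phi_k(v)\ge\int kd_\pi+\|G\|_2\|k\|_2\ge\int k(d_\pi+G)\ge\omega_\pi .$$
The unique maximizer of $\omega_\pi$ is $\pi=1/(1+2b_1)$, where $\omega_\pi=R\kappa v^\gamma$. Comparison with $\pi=1/2$ proves the statement on $R$.

Equality forces $k\propto G$. This is impossible for a product kernel, because $\{G>0\}$ is not a product set. In that case, by continuity, the minimum of $\Phi_k(v)/v^\gamma$ over $[v_-,v_+]$ exceeds $R\kappa$. ∎

The estimator $h^\star$ uses the smoothness parameters. The next result shows that it cannot be made adaptive without a loss in the constant.

**Corollary 4.5.** *Assume (H1)–(H3). Suppose that $\mathcal L_n(\widehat h)\to0$ in probability when $X$ and $C$ are standard exponential and $X,C,Z$ are independent. Then*
$$\liminf_n\sup_{P\in\mathcal P}\mathbb E\,\mathcal L_n(\widehat h)\ge2^{1-\gamma/b_2}\kappa>\kappa .$$

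**Proof.** Apply Lemmas 4.2 and 4.3 with $F_0=0$ and
$$g_\vartheta=(1-\delta)\big(2^{-\gamma/b_2}\omega(v_\vartheta)-A_1|w|^{b_1}-A_2|\tau|^{b_2}\big)_+,$$
whose squared norm is $2(1-\delta)^2v_\vartheta$. The statistic $\xi$ tends to zero in probability under $P_0$, hence under the mixture. Under each $P_j$, the loss is at least $(1-o(1))\{(1-\delta)2^{1-\gamma/b_2}\kappa-\xi\}_+$. Let $\delta\downarrow0$. ∎

## 5. Proofs of Technical Lemmas

We first record a consequence of (H1). Let $\theta,\theta'$ be orthonormal for $\|\cdot\|_Z$. By Fourier inversion, $(U_\theta,U_{\theta'})$ has a density $p$ whose derivatives of order at most two are bounded, uniformly in the pair.

Since $p$ is Lipschitz, $p\ge p(\zeta)/2$ on a disc of radius $cp(\zeta)$ around $\zeta$. The moment bounds then show that $p(\zeta)^3$ decreases faster than every power of $|\zeta|$. A nonnegative function with bounded Hessian satisfies $|\nabla p|^2\le cp$. Hence, uniformly in the pair,
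$$p(\zeta)+|\nabla p(\zeta)|\le c(1+|\zeta|)^{-2}.\tag{11}$$

**Proof of Lemma 3.2.** Fix $\eta\in(0,1/2)$. Consider the $O(n)$ variables
$$Y=n\Delta1_{t\le T<t+1/n}\qquad\text{and}\qquad Y=1_{T\ge t},$$
where $t\in n^{-1}\mathbb Z$ and $[t,t+1/n]\subset J'$. Each is bounded by $n$. Let
$$\Theta_Y=\big\{\theta\in\Theta:\ |\mathbb E\,Ye^{i\xi U_\theta}|\ge r^4\text{ for some }\xi\ge r^{\eta-1}\big\}.$$

*Step 1: $\Theta_Y$ is small.* Let $\theta_1,\dots,\theta_m\in\Theta_Y$ be $r^{1-2\eta}$-separated, with corresponding frequencies $\xi_j$. For $j\ne l$,
$$\|\xi_j\theta_j-\xi_l\theta_l\|_Z^2=(\xi_j-\xi_l)^2+\xi_j\xi_l\|\theta_j-\theta_l\|_Z^2\ge r^{-2\eta}.$$
For suitable complex numbers $z_j$ of modulus one and any fixed $q$, Cauchy–Schwarz and (H1) give
$$m^2r^8\le\Big|\mathbb E\,Y\sum_jz_je^{i\xi_jU_{\theta_j}}\Big|^2\le n^2\big(m+c_qm^2r^{q\eta}\big).$$
Choose $q$ so that $n^2c_qr^{q\eta}\le r^8/2$ for $n$ large. Then $m\le2n^2r^{-8}$. Thus $\bigcup_Y\Theta_Y$ is covered by $n^c$ balls of radius $r^{1-2\eta}$ centred in $\Theta$.

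*Step 2: $\Theta^*\subset\bigcup_Y\Theta_Y$ for $n$ large.* Let $\theta$ lie outside this union, and let $f$ be the density of the measure $\mathbb E[Y1_{U_\theta\in du}]$. On $I'$, it equals $n\int_t^{t+1/n}a(\theta,\cdot,t')\,dt'$ or $y(\theta,\cdot,t)$. So $f$ is $b_1$-Hölder on $I'$ with a uniform constant, and $|f|\le cn$ on $\mathbb R$.

Let $\chi$ be an even Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $f^\pm$ be the convolution of $f$ with $\chi$ at scale $r^{1\pm\eta}$. On a fixed neighbourhood of $I$ whose closure is interior to $I'$,
$$|f-f^+|\le cr^{(1+\eta)b_1},\qquad|(f^-)''|\le cr^{(1-\eta)(b_1-2)}.$$
Here we used $\int\chi=1$ and $\int\chi''=0$. The contribution from outside $I'$ is smaller than every power of $1/n$.

The Fourier transform of $f^+-f^-$ is supported in $r^{\eta-1}\le|\xi|\le2r^{-1-\eta}$. It is $O(r^4)$ there, because $\theta\notin\Theta_Y$. Hence $|f^+-f^-|\le cr^2$.

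Consequently, the second differences of $f$ centred in $I$, with step at most $r\log n$, are bounded by
$$c\big(\epsilon r^{\eta b_1}+r^2+\epsilon r^{\eta(2-b_1)}\log^2n\big)=O(\epsilon n^{-c'})$$
for some $c'>0$. Moving the time by $1/n$ changes $a$ and $y$ by $O(n^{-b_2})$, and $b_2>\gamma$. After reducing $c'$, the same bound therefore holds for the second differences in $u$ of $a$ and $y$, at all times within $s\log n$ of $J$.

The first differences of $a$ and $y$ are $O(\epsilon\log n)$. By Taylor's formula, the second differences of $h=a/y$ are $O(\epsilon n^{-c'}+\epsilon^2\log^2n)=o(\epsilon/\log n)$. So $\theta\notin\Theta^*$.

The two steps show that $\log N(\Theta^*,r^{1+\eta})$ is at most
$$c\log n+\sup_\theta\log N\big(\Theta\cap\mathcal B(\theta,r^{1-2\eta}),r^{1+2\eta}\big).$$
The lemma follows from (H3) and (2). ∎

**Proof of Lemma 3.3.** Let $f_x$ and $g_x$ be the summands of $\widehat a_k(x)$ and $\widehat y_k(x)$. Then
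$$|f_x|\le\frac c{rs},\qquad\mathbb Ef_x^2=\frac{a(x)\|k\|_2^2+o(1)}{rs},\qquad|g_x|+\mathbb Eg_x^2\le\frac cr .$$
Let $\mathbb P_n$ be the empirical measure. We use Bernstein's inequality [4, Chapter 2] in the following form: for bounded $f$ and $z>0$,
$$P\Big(|(\mathbb P_n-P)f|>\sqrt{2z\,\mathbb Ef^2/n}+\|f\|_\infty z/n\Big)\le2e^{-z}.\tag{12}$$
Fix $\eta\in(0,1/2)$.

*Step 1: a fine net.* Put $\rho=n^{-Q}$, with $Q$ so large that $\rho\le\min(r,s)^2$. Take $\rho$-nets of $\Theta$, $I$ and $J$. By (2), their product has logarithmic cardinality $O(D)$. Let $x_1=(\theta_1,u_1,t_1)$ be a net point that approximates $x$.

Let $(e_j)$ be an eigenbasis of $\mathbb E(Z\otimes Z)$. Since $\Theta$ is bounded, Cauchy–Schwarz gives
$$|U_\theta-U_{\theta_1}|^2\le W^2:=c\rho^2\sum_j\frac{\langle Z,e_j\rangle^2}{\lambda_j+\rho^2},\qquad\mathbb EW^2\le c\rho^{2-2\varsigma}.$$
If $\beta_0\le1$ is a Hölder exponent of $k$, then for all $x$,
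$$|f_x-f_{x_1}|+|g_x-g_{x_1}|\le n^c(W+\rho)^{\beta_0},$$
with $c$ independent of $Q$. Choose $Q$ so that the right side has mean at most $n^{-q-2}$. By Markov's inequality, outside an event of probability $n^{-q-1}$, replacing $x$ by $x_1$ changes both centred empirical means by $O(1/n)=o(\epsilon)$.

Apply (12) to the $g_{x_1}$, with $z$ a large multiple of $D$. Outside an event of probability $e^{-D}$,
$$\sup_x|\widehat y_k-\mathbb E\widehat y_k|=O\big(\sqrt{D/(nr)}+1/n\big)=O(\epsilon\sqrt s+1/n)=o(\epsilon).\tag{13}$$

*Step 2: a coarse net.* Suppose that $\|\theta-\theta'\|_Z\le2r^{1+\eta}$ and $|u-u'|,|t-t'|\le\rho$. By (H1), the event $|U_\theta-U_{\theta'}|>r^{1+\eta/2}$ has probability smaller than every power of $1/n$. Outside this event, $|f_x-f_{x'}|=o(1/(rs))$, and the difference vanishes unless $\Delta=1$, $|U_\theta-u|\le cr$ and $|T-t|\le cs$. These three conditions have probability $O(rs)$. Therefore
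$$\mathbb E(f_x-f_{x'})^2=o(1/(rs)).\tag{14}$$

Let $\Theta_0$ be $\Theta$, or $\Theta^*$ if the latter is nonempty. Take an $r^{1+\eta}$-net of $\Theta_0$ of logarithmic cardinality $D_0=\log N(\Theta_0,r^{1+\eta})$. For $\theta\in\Theta_0$, let $\theta_2$ be a nearest point of this net, and put $x_2=(\theta_2,u_1,t_1)$.

There are $e^{O(D)}$ pairs $(x_1,x_2)$. By (12), (14) and (2), outside an event of probability $e^{-D}$, all of them satisfy $(\mathbb P_n-P)(f_{x_1}-f_{x_2})=o(\epsilon)$.

There are at most $e^{D_0}n^c$ points $x_2$, and (14) gives $\mathbb Ef_{x_2}^2\le(a(x)\|k\|_2^2+o(1))/(rs)$. Apply (12) with $z=D_0+\eta D$. Outside an event of probability $2n^ce^{-\eta D}$, we obtain for all $x$ with $\theta\in\Theta_0$
$$|\widehat a_k-\mathbb E\widehat a_k|(x)\le\epsilon\big\{\sqrt{2a(x)(D_0/D+\eta)}\,\|k\|_2+o(1)\big\}.\tag{15}$$
By (2), the excluded events have total probability at most $n^{-q}$ for $n$ large.

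*Step 3: the ratio.* We have $\mathbb E\widehat a_k=\int k_xhy$ and $\mathbb E\widehat y_k=\int k_xy$. Both $h$ and $y$ vary by $O(\epsilon)$ on the window. So $\mathbb E\widehat y_k=y+O(\epsilon)$ and $\mathbb E\widehat a_k/\mathbb E\widehat y_k=\bar h_k+O(\epsilon^2)$. Together with (13), this gives
$$\widehat h_k-\bar h_k=\frac{\widehat a_k-\mathbb E\widehat a_k}{y+O(\epsilon)}+o(\epsilon).$$
Note that $a/y^2=v$. For $\Theta_0=\Theta$, we have $D_0/D\to(1+\eta)^\alpha$. For $\Theta_0=\Theta^*$, Lemma 3.2 makes $D_0/D$ arbitrarily small when $\eta$ is small. The lemma follows from (15) with $\eta$ small enough. ∎

**Proof of Lemma 4.2.** Put
$$f(\xi,t)=\epsilon F\Big(\frac{\xi-u_0}r,\frac{t-t_0}s\Big),\qquad\psi(\xi,t)=\exp\Big(-\int_0^tf(\xi,t')\,dt'\Big).$$
Then $f=O(\epsilon)$, and $f$ is Hölder with constants $(1-\delta)A_1$ and $(1-\delta)A_2$. It vanishes outside a time interval of length $O(s)$. Hence
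$$\psi=1+O(\epsilon s),\qquad|\psi(\xi,t)-\psi(\xi',t')|\le c\big(s|\xi-\xi'|^{b_1}+\epsilon|t-t'|\big).$$

Write $U_\vartheta=\varrho U_\theta+\sqrt{1-\varrho^2}\,U_{\theta'}$, with $\theta,\theta'$ orthonormal for $\|\cdot\|_Z$. Let $\pi_u$ be the conditional density of $U_{\theta'}$ given $U_\theta=u$. By (11) and (H2), $\|\pi_u-\pi_{u'}\|_1\le c|u-u'|$ on $I'$. With $\xi=\varrho u+\sqrt{1-\varrho^2}\,w$,
$$S_\theta(u,t)=e^{-2t}\int\psi(\xi,t)\pi_u(w)\,dw,\qquad h_\theta(u,t)=1+\int f(\xi,t)\,\pi_{u,t}(w)\,dw,$$
where $\pi_{u,t}$ is the probability density proportional to $\psi(\xi,t)\pi_u(w)$. On $I'\times J'$,
$$\|\pi_{u,t}-\pi_{u',t'}\|_1\le c\big(|u-u'|^{b_1}+|t-t'|^{b_2}\big).$$
Since $|\varrho|\le1$ and $f=O(\epsilon)$, the Hölder constants of $h_\theta$ are at most $(1-\delta)A_j+O(\epsilon)$, for $j=1,2$. Those of $S_\theta$ are at most $2+o(1)$. Finally, $h_\theta=1+o(1)$ and $S_\theta=e^{-2t}+o(1)$. This proves (H4) and the expansion of $v$. ∎

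**Proof of Lemma 4.3.** Choose $\eta>0$ with $(1-\eta)^\alpha>1-\delta/4$. Take a maximal $r^{1-\eta}$-separated subset of $\Theta$. Cover $\Theta$ by finitely many balls of radius $1/2$, and keep the points of the most populated ball. By (2), we obtain $\vartheta_1,\dots,\vartheta_{N_n}$ such that, for $n$ large and $j\neq l$,
$$\log N_n\ge(1-\delta/4)D,\qquad1-(\mathbb EU_{\vartheta_j}U_{\vartheta_l})^2\ge r^{2-2\eta}/2 .$$
By (11), $(U_{\vartheta_j},U_{\vartheta_l})$ has a density bounded by $cr^{\eta-1}$.

Let $h_0(t)=1+\epsilon F_0((t-t_0)/s)$, and put
$$\zeta_j(t)=\frac{\epsilon}{h_0(t)}\,g_{\vartheta_j}\Big(\frac{U_{\vartheta_j}-u_0}r,\frac{t-t_0}s\Big).$$
For one observation, the likelihood ratio of the hazard $h_0(1+\zeta)$ with respect to $h_0$ is
$$\Lambda(\zeta)=(1+\zeta(T))^\Delta\exp\Big(-\int_0^T\zeta h_0\Big).$$
It has $P_0$-mean one given $Z$. Let $L_j=dP_j/dP_0$, a product of $n$ copies of $\Lambda(\zeta_j)$.

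For $j\ne l$, we have the identity
$$\Lambda(\zeta_j)\Lambda(\zeta_l)=\Lambda(\zeta_j+\zeta_l+\zeta_j\zeta_l)\exp\Big(\int_0^T\zeta_j\zeta_lh_0\Big).$$
The last integral is at most $c\epsilon^2s$. It vanishes unless both indices are within $cr$ of $u_0$, an event of probability $O(r^{1+\eta})$. Therefore
$$\mathbb E_0L_jL_l\le(1+c\epsilon^2sr^{1+\eta})^n\le\exp(cDr^\eta)=1+o(1).\tag{16}$$

Under $P_j$, the observed failures have intensity $1_{T\ge t}\,h_0(1+\zeta_j)$. Hence
$$\begin{aligned}\mathbb E_j\log\Lambda(\zeta_j)&=\mathbb E_j\int_0^T\{(1+\zeta_j)\log(1+\zeta_j)-\zeta_j\}h_0\\&\le(1+o(1))\frac{\epsilon^2rs\,\|g_{\vartheta_j}\|_2^2}{2v_j}\le(1-\delta+o(1))\frac Dn .\end{aligned}$$
Similarly, $\mathbb E_j\log^2\Lambda(\zeta_j)\le c\epsilon^2rs=cD/n$. By Chebyshev's inequality, the event $E_j=\{\log L_j\le(1-\delta/2)D\}$ has $P_j$-probability $1-O(1/D)$, uniformly in $j$.

Put $\widetilde L=N_n^{-1}\sum_jL_j1_{E_j}$. Then $\mathbb E_0\widetilde L\to1$, and by (16),
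$$\mathbb E_0\widetilde L^2\le N_n^{-1}e^{(1-\delta/2)D}+1+o(1)=1+o(1).$$
So $\widetilde L\to1$ in $L^2(P_0)$. The variable $N_n^{-1}\sum_jL_j$ dominates $\widetilde L$ and has mean one. It therefore tends to one in $L^1(P_0)$. ∎

**Verification of Example 2.1.** Use the coordinates $z_j=\sqrt{\lambda_j}\langle\theta,e_j\rangle$. The moment bounds in (H1) follow from Rosenthal's inequality. For each $m$ there is $c>0$ with $|\mathbb Ee^{iz\xi_1}|\le(1+cz^2)^{-m}$. Since $\prod_j(1+cz_j^2)\ge1+c\sum_jz_j^2$, the Fourier bound follows.

In these coordinates, $\Theta$ is contained in the compact set
$$\Big\{z\in\ell^2:\ \sum_jz_j^2=1,\ \sum_jz_j^2/\sigma_j^2\le1\Big\}.$$
The density of $\sum_jz_j\xi_j$ at $u$ is positive and jointly continuous in $(z,u)$. This gives (H2).

For (H3), let $L=\log(1/\rho)$ and $m=\lceil(2L/\mu)^{1/\nu}\rceil$. For small $\rho$, the coordinates after the $m$th have total norm at most $\rho^{3/2}$. A grid of mesh $\rho/(2\sqrt m)$ in the first $m$ coordinates gives
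$$\mathcal E(\rho)\le\sum_{j\le m}\log_+(\sigma_j/\rho)+O(m\log m).$$
Conversely, take $z_j\in3\rho\mathbb Z$ with $|z_j|\le c_0\sigma_j/m$ for $2\le j\le m$, set later coordinates to zero, and determine $z_1>0$ by normalization. Since $\sigma_1>1$, these points belong to $\Theta$ for a small fixed $c_0$. They give the reverse inequality, up to $O(L+m\log m)$. The sum is equivalent to $\frac\nu{1+\nu}\mu^{-1/\nu}L^{1+1/\nu}$.

Finally, for $\eta<1/4$, use a grid of mesh $\rho^{1+\eta}/(2\sqrt m)$ in a ball of radius $\rho^{1-\eta}$. The local entropy is then $O(m\eta L+m\log m)=O(\eta+o(1))\,\mathcal E(\rho)$, which proves (H3). ∎

## References

[1] Attaoui, S., Bentata, B., Bouzebda, S., Laksaci, A., 2024. The strong consistency and asymptotic normality of the kernel estimator type in functional single index model in presence of censored data. AIMS Math. 9, 7340–7371.

[2] Belabbaci, O., Rabhi, A., Soltani, S., 2015. Strong uniform consistency of hazard function with functional explicatory variable in single functional index model under censored data. Appl. Appl. Math. 10(1), Article 8.

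[3] Bertin, K., 2004. Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. Bernoulli 10, 873–888.

[4] Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

[5] Bouchentouf, A. A., Hamel, E. H., Rabhi, A., Soltani, S., 2014. Nonparametric estimation of hazard function with functional explicatory variable in single functional index. J. Appl. Math. Statist. 1, 20–41.

[6] Ferraty, F., Vieu, P., 2006. Nonparametric Functional Data Analysis. Springer, New York. (Background on almost complete convergence.)

[7] Donoho, D. L., 1994. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. Probab. Theory Related Fields 99, 145–170.

[8] Ferraty, F., Laksaci, A., Tadj, A., Vieu, P., 2010. Rate of uniform consistency for nonparametric estimates with functional variables. J. Statist. Plann. Inference 140, 335–352.

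[9] Gaïffas, S., 2005. Sharp estimation in sup norm with random design. arXiv:math/0509634.

[10] Gaïffas, S., Guilloux, A., 2009. Learning and adaptive estimation for marker-dependent counting processes. arXiv:0909.5342.

[11] Ingster, Yu. I., Suslina, I. A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

[12] Korostelev, A. P., 1993. An asymptotically minimax regression estimator in the uniform norm up to exact constant. Teor. Veroyatnost. i Primenen. 38, 875–882.

[13] Korostelev, A., Nussbaum, M., 1999. The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. Bernoulli 5, 1099–1118.

[14] Lepski, O. V., 1990. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 454–466.

[15] Lepski, O., Serdyukova, N., 2013. Adaptive estimation under single-index constraint in a regression model. arXiv:1304.7668.

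[16] Montgomery, H. L., 1971. Topics in Multiplicative Number Theory. Lecture Notes in Math. 227, Springer.

[17] Nielsen, J. P., Linton, O., 1995. Kernel estimation in a nonparametric marker dependent hazard model. Ann. Statist. 23, 1735–1748.

[18] Serdyukova, N., 2026. Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.
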